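# Approximation schemes for capacitated lot-sizing with customer specific time windows, priorities and two-crossing costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a single item lot-sizing problem in which each of $n$ orders has its own unit cost in each of $T$ periods, and its own lost sale cost. Orders may be split, capacities are arbitrary, and production costs are any nondecreasing functions. The structural assumption is that the cost curves of two orders, however they are shifted vertically, cross at most twice. This holds for arbitrary production time windows with early production and backlog, even with customer specific priorities, provided that a window strictly included in another one does not have a lower priority. It also holds in planar networks whose sources lie on one face. We compute a plan within a factor $1+\varepsilon$ of the optimum, without violating any capacity, in time $(nT\log(2D)/\varepsilon)^{O(\log T)}$ times a polynomial in the input size, where $D$ is the total demand. When the unit costs that are not prohibitive are polynomially bounded integers, the scheme is fully polynomial, whatever the size of the other data.

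**Keywords:** Lot-sizing, dynamic programming, approximation scheme, production time windows, capacitated facility location.

## 1 Problem context and definition

This paper deals with capacitated production planning when customer orders are not interchangeable. An order has a release period and a due period. It can be produced early, backlogged or lost, at a price that depends on the customer. The best sequence in which to serve the orders then depends on the production decisions.

Production time windows were introduced by Dauzère-Pérès et al. [6]. Without capacities, Wolsey [15] solved in $O(T^2)$ time the case where no window is strictly included in another, and Hwang [9] solved the customer specific case, where windows are arbitrary, in $O(T^5)$ time. Absi, Kedad-Sidhoum and Dauzère-Pérès [1] added early production, backlog and lost sales to the first case. They named the customer specific case and capacitated models as directions for further work.

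With time varying capacities, lot-sizing is NP-hard even without windows [7]. Van Hoesel and Wagelmans [8] and Chubanov et al. [5] gave fully polynomial time approximation schemes (FPTAS) for the classical model. Paul and Williamson [13] extended the approach to facility location with Monge costs, which includes non-inclusive windows. These schemes serve the orders in a fixed sequence. A partial plan of given cost is then summarized by one quantity, and only the best one is kept. For order specific holding costs without such a structure, constant factor approximations are known [10, 11]. We know of no published approximation scheme for the cost structures treated here.

The data are the following. There are $T\ge2$ periods and $n$ orders. Order $j$ asks for $d_j\ge1$ units, and $D=\sum_jd_j$. Producing $X\le C_t$ units in period $t$ costs $f_t(X)$, where $f_t$ is nondecreasing, $f_t(0)=0$, and $f_t$ can be evaluated in polynomial time. In addition, a unit of order $j$ costs $c_j(t)$ if it is produced in period $t$, and $l_j$ if it is lost. All data are nonnegative integers, and OPT is the optimal cost.

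**Definition 1.** The costs are *two-crossing* if there are no orders $j,j'$ and periods $t_1<t_2<t_3<t_4$ such that $\delta=c_j-c_{j'}$ satisfies
$$\max(\delta(t_1),\delta(t_3))<\min(\delta(t_2),\delta(t_4)).\tag{1}$$

Monge costs, for which every $\delta$ is monotone, are a special case.

**Theorem 1.** *Let the costs be two-crossing, let $0<\varepsilon\le1$, and put $N=nT\log_2(2D)/\varepsilon$. A feasible plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed*

*(a) in time $N^{O(\log T)}$;*

*(b) in time $(NR)^{O(1)}$, given an integer $R\ge1$ such that every $c_j(t)$ is either at most $R$ or at least $6(\mathrm{OPT}+1)$.*

Here and below, running times omit a factor polynomial in the input size. Part (b) is an FPTAS when $R$ is polynomially bounded. It places no bound on demands, capacities, production costs or lost sale costs, and its prohibitive costs model windows that cannot be violated. It also gives an exact algorithm polynomial in the input size and in any known integer bound $G\ge\mathrm{OPT}$: take $R=6(G+1)$ and $\varepsilon=1/(G+1)$.

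The proof first decomposes an optimal plan along a triangulation of the horizon. This step is related to outerplanar supports of hypergraphs [2, 14], to the dynamic program of Chan and Grant [4] for curves that cross twice, and to the Voronoi separators of Marx and Pilipczuk [12]. Each piece shares *two* periods with the rest of the plan. It is therefore described by two exact quantities, and keeping a single best piece is no longer possible. The main step, Theorem 3, shows that a few pieces always suffice, provided that the beginning of one may be joined to the end of another.

Section 2 formulates the model and gives examples. Section 3 establishes structural properties, and Section 4 derives the algorithms. Section 5 concludes.

## 2 Mathematical formulations

### 2.1 A formulation with order specific costs

Let $X_{jt}$ be the quantity of order $j$ produced in period $t$, and $L_j$ its lost quantity.

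$$\text{Minimize}\quad\sum_tf_t\Big(\sum_jX_{jt}\Big)+\sum_{j,t}c_j(t)X_{jt}+\sum_jl_jL_j\tag{2}$$

Subject to:
$$\sum_tX_{jt}+L_j=d_j\quad\forall j,\qquad\sum_jX_{jt}\le C_t\quad\forall t,\qquad X_{jt},L_j\in\mathbb Z_{\ge0}.\tag{3}$$

A *flow* $X$ is a nonnegative array of produced and lost quantities. Its *demand vector* has entries $\sum_tX_{jt}+L_j$, and its *load* at $t$ is $\sum_jX_{jt}$. Its *cost* consists of the last two sums in (2). Fractional flows will appear in the proofs. This is harmless, since with fixed integer demands and capacities some cheapest flow is integral.

### 2.2 Two-crossing cost structures

Place the periods on a circle, with period 1 following period $T$. Since $j$ and $j'$ can be exchanged, Definition 1 is invariant under rotations and reflections.

**Property 1.** *The costs are two-crossing if and only if, for every $\delta=c_j-c_{j'}$, the nonzero increments $\delta(t+1)-\delta(t)$ change sign at most twice around the circle.*

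*Proof.* Inequality (1) forces four sign changes. Conversely, if there are four, then after merging equal neighbours $\delta$ has at least two local maxima. The lowest of them, its two adjacent local minima and another local maximum give (1), up to rotation. □

Give order $j$ a window $[r_j,t_j]$ and a priority $\alpha_j\ge0$. With nonnegative holding, early production and backlog rates $h_v,e_v,b_v$, put
$$c_j(t)=\sum_{v=t}^{t_j-1}h_v+\alpha_j\sum_{v=t}^{r_j-1}e_v+\alpha_j\sum_{v=t_j}^{t-1}b_v.\tag{4}$$

**Property 2.** *The costs (4) are two-crossing if $\alpha_{j'}\ge\alpha_j$ whenever $r_j<r_{j'}$ and $t_{j'}<t_j$.*

*Proof.* By the assumption, any two orders can be named so that $\alpha_j\ge\alpha_{j'}$ and we do not have both $r_j<r_{j'}$ and $t_{j'}<t_j$. The increment $\delta(v+1)-\delta(v)$ is nonpositive for $v<r_j$ and nonnegative for $t_j\le v<T$. For $r_j\le v<t_j$, it can be positive only if $v<r_{j'}$, and negative only if $v\ge t_{j'}$. These two cases cannot both occur. So $\delta$ is first nonincreasing and then nondecreasing. □

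Property 2 covers arbitrary windows with equal priorities, and non-inclusive windows with arbitrary priorities. A related condition appears in the scheduling of equal length jobs [3].

**Property 3.** *Let $1,\dots,T$ be sites lying in this order on the outer face of a plane directed network with nonnegative arc lengths. Let each order be a node reachable from all sites, and let $c_j(t)$ be the distance from $t$ to $j$. Then the costs are two-crossing.*

*Proof.* By planarity, a shortest path from some $t\in\{t_1,t_3\}$ to $j$ meets a shortest path from some $t'\in\{t_2,t_4\}$ to $j'$. Exchanging their final parts gives $\delta(t')\le\delta(t)$, so (1) fails. □

Theorem 1 therefore also applies to facility location in such networks, with hard capacities and splittable demands.

### 2.3 Illustrative example

Take three periods of capacity 1, with $f_t=0$, $h_v=0$, $e_v=b_v=1$ and $\alpha_j=l_j=1$. Order 1 asks for two units in $[1,3]$, and order 2 for one unit in $[2,2]$. Their cost vectors are $(0,0,0)$ and $(1,0,1)$. The only plan of cost zero serves order 1, then order 2, then order 1 again. No fixed sequence of the orders produces it.

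### 2.4 Removing ties

Put $\zeta=\varepsilon/(1280T^4D)$. With period indices taken cyclically in the sum, replace $c_j(t)$ by
$$\sum_{r=0}^{T-1}\theta^rc_j(t+r)+\theta^Tjt.$$
For a sufficiently small $\theta>0$ of polynomial encoding length, each cost increases by at most $\zeta$, and each difference $\delta$ between distinct orders becomes injective. If $\delta$ was not constant, each zero increment takes the sign of the next nonzero one. If $\delta$ was constant, it becomes monotone on $1,\dots,T$. By Property 1 the costs remain two-crossing.

We use these perturbed costs until the proof of Theorem 1.

## 3 Structural optimality properties

### 3.1 Decomposition along a triangulation

Fix an interval of periods $[i,k]$ and prices $\pi_t$, and put $a_j(t)=c_j(t)+\pi_t$. Order $j$ *prefers* periods with smaller $a_j$. Note that $a_j-a_{j'}=c_j-c_{j'}$. Write $j\prec_mj'$ if $c_j(m+1)-c_j(m)<c_{j'}(m+1)-c_{j'}(m)$. This is a total ordering of the orders which does not depend on the prices.

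**Lemma 1.** *Let $j\ne j'$.*

*(a) If $j$ weakly prefers both $p,q$ to both $x,y$, and $j'$ weakly prefers both $x,y$ to both $p,q$, then the chords $pq$ and $xy$ do not cross.*

*(b) Let $m,x,y$ be distinct periods in this cyclic order. If $a_j(x)\le a_j(m)\le a_j(y)$ and $a_{j'}(y)\le a_{j'}(m)\le a_{j'}(x)$, then $j\prec_mj'$.*

*Proof.* Recall that $\delta=a_j-a_{j'}$ is injective. In (a), crossing chords would give (1). In (b), we have $\delta(x)<\delta(m)<\delta(y)$. If $\delta(m+1)>\delta(m)$, then $m+1\ne x$, and $m,m+1,x,y$ give (1). □

View a set $V$ of periods as a convex polygon. Its sides count as chords. A chord is *separating in $V$* if no order strictly prefers two periods of $V$, one on each side of the chord, to both ends.

The next lemma is essentially the outerplanar support property of ABAB-free hypergraphs [2, 14].

**Lemma 2.** *Any set of non-crossing separating chords extends to a triangulation of $V$ by separating chords.*

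*Proof.* We use induction on $|V|$, the case $|V|\le3$ being trivial.

Suppose that a separating diagonal $pq$ cuts $V$ into polygons $V_1$ and $V_2$. A chord $p'q'\ne pq$ that is separating in $V_1$ is also separating in $V$. Otherwise, some order strictly prefers $x\in V_1\setminus\{p,q\}$ and $y\in V_2\setminus V_1$, on opposite sides of $p'q'$, to both $p'$ and $q'$. Since $pq$ is separating, one of $p,q$ is at least as good as the worse of $x,y$. It can replace $y$, a contradiction.

It thus suffices to cut along a prescribed diagonal or, if there is none, to find a separating one. Remove a period $x$ and triangulate the rest by induction. Some ear of this triangulation has a tip $v$ that is not adjacent to $x$ in $V$. If the diagonal joining the neighbours of $v$ is separating in $V$, we are done. Otherwise some order strictly prefers $v$ and $x$, and no other period, to both neighbours of $v$. Then $v$ and $x$ are its two best periods, and $vx$ is separating by Lemma 1(a). □

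For a chord $pq$ with $p<q$, *inside* means strictly between $p$ and $q$, and *outside* means not in $[p,q]$.

**Theorem 2.** *Let $\mathbf d$ be an integer vector with $0\le\mathbf d\le(d_j)_j$. One can compute families $\mathcal D(p,q)$, for $i\le p<q\le k$, of $N^{O(1)}$ integer vectors between $0$ and $\mathbf d$, with the following property.*

*Let $X$ be an integral flow on $[i,k]$ with demand vector $\mathbf d$, and let $\pi$ be prices such that $X_{jt}>0$ only if $t$ minimizes $a_j$. Then there are a triangulation of $[i,k]$ and integral flows $X^{pq}$, one for each of its chords, such that:*

*(i) $X^{pq}$ equals $X$ inside $pq$, vanishes outside, and has its demand vector in $\mathcal D(p,q)$;*

*(ii) $X^{ik}=X$, and $X^{pm}+X^{mq}\le X^{pq}$ for each triangle $p<m<q$;*

*(iii) if order $j$ has flow inside $pq$, then $a_j(t)\ge\min(a_j(p),a_j(q))$ for all $t$ outside.*

*Proof.* Let $M_j$ be the set of minimizers of $a_j$, and let $\mu_j\in M_j$ carry the largest flow of $j$. By Lemma 1(a), the chords joining each $\mu_j$ to the rest of $M_j$ are separating and do not cross. Extend them to a triangulation by Lemma 2.

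For a chord $pq$, let $\mathrm{In}$ and $\mathrm{Out}$ be the sets of orders $j$ for which $M_j$ meets the inside and the outside, respectively. Since the chord is separating, the inequality in (iii) holds for all $j\in\mathrm{In}$. The symmetric inequality holds for all $j\in\mathrm{Out}$.

*Sets of orders.* Let $E_p$ be the set of orders that weakly prefer $p$ to $q$, and define $E_q$ similarly. By Lemma 1(b), $\mathrm{In}\cap E_p$ weakly precedes $\mathrm{Out}\cap E_p$ in $\prec_p$, and $\mathrm{In}\cap E_q$ weakly follows $\mathrm{Out}\cap E_q$ in $\prec_q$. Put
$$B(pq)=\{j\in E_p:j\preceq_pj'\text{ for some }j'\in\mathrm{In}\cap E_p\}\cup\{j\in E_q:j\succeq_qj'\text{ for some }j'\in\mathrm{In}\cap E_q\}.$$
This set contains $\mathrm{In}$. A member of $B(pq)\cap\mathrm{Out}$ must be the last order of $\mathrm{In}\cap E_p$ or the first of $\mathrm{In}\cap E_q$. Call these at most two orders *split*. A split order has $\mu_j\in\{p,q\}$, since none of its prescribed chords crosses $pq$.

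The sets $E_p$ and $E_q$ are defined by thresholds on $c_j(q)-c_j(p)$. Hence, whatever the prices, $B(pq)$ is one of $(n+1)^4$ computable sets.

For a triangle $p<m<q$, we have $B(pm)\subseteq B(pq)$. Indeed, if $j\in B(pm)$ and $M_j$ misses the inside of $pq$, then $M_j=\{p\}$. So $j\preceq_pj'$ for some $j'\in\mathrm{In}(pm)$ that weakly prefers $p$ to $m$. By the inequality in (iii), $j'$ also weakly prefers $p$ to $q$. Thus $j\in B(pq)$. Similarly, $B(mq)\subseteq B(pq)$.

Moreover, no order $j$ is an unsplit member of both $B(pm)$ and $B(mq)$. Otherwise $M_j=\{m\}$, and $j'\prec_mj\prec_mj''$ for some $j'\in\mathrm{In}(pm)$ and $j''\in\mathrm{In}(mq)$, each of which weakly prefers $m$ to the other end of its chord. But Lemma 1(b) gives $j''\prec_mj'$.

*Flows.* Let $Q_j=\sum_tX_{jt}$, and let $\gamma_j$ be the largest power of two not exceeding $\max(1,Q_j/T^2)$. For $t\ne\mu_j$, the *padding* of $X_{jt}$ is the amount needed to round it up to a multiple of $\gamma_j$. The paddings of $j$ add up to at most $Q_j/T\le X_{j\mu_j}$.

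Let $X^{pq}$ contain all produced and lost quantities of the unsplit members of $B(pq)$. For a split order, let it contain the flows inside $pq$, together with their paddings, which are taken from the flow at $\mu_j$. The demand of a split order is then a power of two times an integer smaller than $2T^2$. This proves (i).

Consider the inequality in (ii). An order absent from $B(pq)$ is absent from both smaller sets. If an order is an unsplit member of one smaller set, it is an unsplit member of $B(pq)$ and is absent from the other smaller set. In the remaining cases, $X^{pm}$ and $X^{mq}$ contain distinct flows of the order with their paddings, and all of these are in $X^{pq}$. Finally, reset $X^{ik}=X$ and add $\mathbf d$ to $\mathcal D(i,k)$. □

We call $X^{pq}-X^{pm}-X^{mq}$ the *own flow* of the triangle. It uses only the periods $p$, $m$ and $q$.

### 3.2 Properties of blocked states

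Let $Z\ge1$ be a power of two, which will serve as a guess of the optimum, and put
$$\eta=\varepsilon Z/(40T^3).$$
A *budget* is a multiple of $\eta$ in $[0,5Z]$. There are $N^{O(1)}$ budgets.

A *subproblem* consists of an interval $[i,k]$ with $i<k$, and an integer demand vector $0\le\mathbf d\le(d_j)_j$. A *profile* $u$ assigns an integer capacity $u_t\le C_t$ to each period $i<t<k$. Its *production cost* is $\sum_{i<t<k}f_t(u_t)$.

Let $\Phi(u;x,y)$ be the production cost of $u$, plus the least cost of a flow with demand vector $\mathbf d$ and with capacities $x$ at $i$, $u$ inside and $y$ at $k$. It is $+\infty$ if $x$ or $y$ is negative. The function $\Phi(u;\cdot,\cdot)$ is convex and nonincreasing, and is evaluated by one minimum cost flow computation.

**Definition 2.** A *state* is a profile together with an integral flow that respects it and has demand vector $\mathbf d$. Its *value* is the sum of their costs, and its *end loads* are its loads $(x,y)$ at $i$ and $k$. It is *admissible* if its value is at most $3Z-(k-i)T\eta$.

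For an integer $s\ge1$, an *$s$-shift* of the state is a flow with the same demands, lost quantities and inside loads, with end loads $(x+s,y-s)$, and whose cost is larger by at most $\eta$. A $(-s)$-shift is defined likewise. The state is *$s$-blocked* if at least one of these two shifts does not exist.

By convexity, an $s$-blocked state is $s'$-blocked for all $s'\ge s$. Every state is $(D+1)$-blocked.

The next lemma turns the absence of a shift into a gap in the prices.

**Lemma 3.** *Suppose that a state with end loads $(x,y)$ has no $s$-shift, and put $g=\eta/(sT)$. There are an integral flow $X$ with demand vector $\mathbf d$, prices $\pi$, and a partition of $[i,k]$ into low and high periods, such that:*

*(i) $X$ respects the profile and the end capacities $(x+Ts,y)$, and leaves at least $s$ units unused in each low period;*

*(ii) $X$ costs at most $T\eta$ more than the flow of the state, and $X_{jt}>0$ only if $t$ minimizes $a_j$;*

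*(iii) $i$ is low, $k$ is high, and each high price exceeds each low price by at least $g$.*

*Proof.* Let $X^0$ be the flow of the state, and put $\Lambda=\eta/s$. Consider the following transportation problem. The lost quantities are fixed and the load at $i$ is free. The load at each $t>i$ is that of $X^0$ minus a variable $\rho_t\in[0,s]$. The objective is the flow cost minus $\Lambda\sum_t\rho_t$.

Let $X$ be an integral optimum, and let $\pi$ be optimal dual prices, with $\pi_i=0$. Comparison with $X^0$ and complementary slackness give (ii). Complementary slackness also gives $\rho_t=s$ whenever $t>i$ and $\pi_t<\Lambda$.

Decompose $X-X^0$ conformally into cycles and unit paths, $\rho_t$ of which lead from $i$ to $t$. Each path costs at most $\Lambda$, since otherwise removing it would improve $X$. If $\rho_k=s$, adding to $X^0$ the paths that end at $k$ would give an $s$-shift. Hence $\pi_k\ge\Lambda$.

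At most $T-2$ prices lie in $(0,\Lambda)$, so some subinterval $(\lambda,\lambda+g)$ contains none. Call $t$ low if $\pi_t\le\lambda$, and high otherwise. The load at $i$ is at most $x+(T-1)s$. Statements (i) and (iii) follow. □

A *$\kappa$-chain* of an interval $A$ is a sequence of distinct periods of $A$, from one end of $A$ to the other, such that any two consecutive periods are *linked* by an order whose unit cost is at most $\kappa$ in both. If $A$ is a single period, that period is a chain.

**Lemma 4.** *Consider a $\kappa$-chain of $A$, and let $\nu$ be the minimum of $c_j$ on the chain. Suppose that $c_j(h)<\nu-\kappa$ for some $h\notin A$. Then $\min_Ac_j\ge\nu-\kappa$. More precisely, if $t$ lies weakly between two consecutive periods linked by order $o$, then*
$$c_j(t)-c_o(t)\ge\nu-\kappa.\tag{5}$$

*Proof.* The difference $c_j-c_o$ is at least $\nu-\kappa$ at the two linked periods, and is smaller than $\nu-\kappa$ at $h$. If it were also smaller at $t$, we would have (1). Unless $A$ is a single period, every period of $A$ lies weakly between two consecutive periods of the chain. □

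## 4 Dynamic programming algorithms

In Sections 4.1 to 4.4, we fix a subproblem and a list $\mathcal U$ of profiles. All states have their profile in $\mathcal U$. The aim is to replace $\mathcal U$ by a list whose size does not depend on $|\mathcal U|$.

### 4.1 Nets and cuts

**Definition 3.** An *$(s,\sigma)$-net with error $E$* is a set of triples $(w,\hat x,\hat y)$, each made of a profile and two integers, with the following property. For every admissible $s$-blocked state, with value $F$ and end loads $(x,y)$, some triple satisfies
$$\hat x\le x+\sigma,\qquad\hat y\le y+\sigma,\qquad\Phi(w;\hat x,\hat y)\le F+E.$$

The profile $w$ need not belong to $\mathcal U$. For an integer $\gamma\ge1$, the *$\gamma$-grid* of the net consists of the numbers $\hat x-r\gamma$ and $\hat y-r\gamma$, for all triples and all integers $0\le r\le\lceil\sigma/\gamma\rceil$.

**Lemma 5.** *From an $(s,\sigma)$-net with error $E\ge\eta$, one can compute an $(s,\gamma)$-net with error $E$ that is at most $(1+\sigma/\gamma)N^{O(1)}$ times larger.*

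*Proof.* For each grid number $\xi$ and each budget $\beta$, add a triple $(u,\xi,y')$ with $u\in\mathcal U$, $\Phi(u;\xi,y')\le\beta$ and $y'$ minimal, if there is one. Do the same with the two coordinates exchanged.

Take a state and its triple. If $\hat x\le x$ and $\hat y\le y$, this triple suffices. Otherwise, say $x<\hat x$. Then $[x,x+\gamma)$ contains a grid number, and the triple added for this number and the budget $\eta\lceil F/\eta\rceil$ suffices. □

Nets will be built by replacing the beginning of a plan by the best beginning that does the same work. The following definition describes that work.

**Definition 4.** A *cut* consists of:

- a period $m\in[i,k-1]$ and an integer $\ell\ge0$;
- a demand vector $\mathbf d'$, a set $J$ of orders and a budget $\beta$;
- one or two *reserves* $(A,z)$, where $A\subseteq[i,m]$ is an interval and $z\ge0$ is an integer.

A pair $(v,\hat x)$ with $v\in\mathcal U$ *meets* the cut if it passes all the following tests. For each reserve, choose either nothing or an order $j\notin J$, and add $z$ units of that order to $\mathbf d'$. Give the periods $i,\dots,m$ the capacities $\hat x,v_{i+1},\dots,v_m$, and reduce the last of them by $\ell$. The least flow cost, plus $\sum_{i<t\le m}f_t(v_t)$, must be at most $\beta$ plus $z\min_Ac_j$ for each order chosen.

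There are at most $(n+1)^2$ tests. The least flow cost is convex in the demand vector. Consequently:

(R) A pair that meets the cut can serve, for each reserve, *any mixture* of at most $z$ units of orders not in $J$, at an additional charge of $\min_Ac_j$ per unit of order $j$.

A cut may come with a period $m'\in(m,k)$ and a profile $w'$ of $[m,m']$. It *generates* triples as follows.

1. Choose a pair $(v,\hat x)$ that meets the cut, with the integer $\hat x$ minimal.
2. For each $u\in\mathcal U$, form the profile $w$ equal to $v$ on $(i,m]$, to $w'$ inside $mm'$ if $w'$ is given, and to $u$ elsewhere.
3. For each budget $\beta'$, output one triple $(w,\hat x,\hat y)$ with $\Phi(w;\hat x,\hat y)\le\beta'$ and the integer $\hat y$ minimal.

Infeasible cases are skipped, and the minima are found by binary search. Each cut generates $N^{O(1)}$ triples.

In the next two lemmas we only treat states with no $s$-shift. Those with no $(-s)$-shift are treated by the mirror image construction.

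### 4.2 Nets when the unit costs avoid a range

**Lemma 6.** *Let $s\ge4$ be a power of two, and put $\kappa=\eta/(4sT)$ and $K=6Z/s$. If no $c_j(t)$ lies in $(\kappa,K)$, then an $(s,Ts)$-net with error $4T^2\eta$ and size $N^{O(1)}$ can be computed in time $N^{O(1)}|\mathcal U|$.*

*Proof.* For each $m$ and each budget, use the cut with
$$J=\{j:\min_{[i,m]}c_j<\min_{(m,k]}c_j+2\kappa\},$$
with $\mathbf d'$ the restriction of $\mathbf d$ to $J$, with $\ell=0$, and with the single reserve $([i,m],s/2)$.

Take an admissible state with profile $u$, value $F$ and no $s$-shift. Apply Lemma 3, noting that $g=4\kappa<K$. The flow $X$ costs at most $3Z$. So at most $s/2$ of its produced units are *expensive*, meaning that their unit cost is at least $K$.

Join two low periods if some order costs at most $\kappa$ in both. Let $\Gamma$ be the component of $i$, and let $m<k$ be its last period. Then $\Gamma$ contains a $\kappa$-chain of $[i,m]$. With $\nu_j=\min_\Gamma c_j$, Lemma 4 gives
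$$\nu_j\le\max\Big(\min_{[i,m]}c_j,\ \min_{(m,k]}c_j\Big)+\kappa.\tag{6}$$

Suppose that $j\in J$ has flow at $t>m$. By (6), $\nu_j<c_j(t)+3\kappa$. If $c_j(t)\le\kappa$, then $\nu_j<K$, so $\nu_j\le\kappa$. Since $t\notin\Gamma$, the period $t$ must be high. But then $j$ strictly prefers a period of $\Gamma$ to $t$, a contradiction. So all such flow is expensive. Move it to the cheapest period of $\Gamma$ for its order. This costs at most $3\kappa s/2\le\eta$, and leaves $s/2$ units unused in each period of $\Gamma$.

Now let $j\notin J$. Its unit costs in $[i,m]$ are at least $2\kappa$, hence at least $K$. So the orders not in $J$ have at most $s/2$ units in $[i,m]$ altogether. By (6), the unused capacity in $\Gamma$ can produce $s/2$ units of any one of them at unit cost at most $\min_{[i,m]}c_j+\kappa$.

Thus $(u,x+Ts)$ meets the cut for a budget exceeding by at most $2\eta$ the production cost of $(i,m]$ plus the flow cost of the orders in $J$. The pair chosen for this cut therefore has $\hat x\le x+Ts$. By (R), it can take over all orders in $J$ and all other flow in $[i,m]$. Keep $u$ and the remaining flow after $m$. The resulting profile satisfies $\Phi(w;\hat x,y)\le F+(T+3)\eta$. Rounding up to a budget gives an error of at most $(T+4)\eta\le4T^2\eta$. □

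### 4.3 Nets for arbitrary unit costs

In general, the reserves can be much larger than the unused capacity $s$. We route them along chains that carry still larger flows. Where there is no such chain, we find a blocked subproblem of at most half the length, and proceed recursively.

**Lemma 7.** *For every power of two $s\ge4$, an $(s,Ts)$-net with error $4T^2\eta$ and size $N^{O(\log T)}$ can be computed in time $N^{O(\log T)}|\mathcal U|$, up to a factor polynomial in $\log s$.*

*Proof.* We prove, by induction on $k-i$, the error bound $(2T+4)(1+\log_2(k-i))\eta\le4T^2\eta$. Let $P$ be the least power of two that is at least $144nT^3(Z/\eta)^2$, and put
$$S=Ps,\qquad\gamma=s/4,\qquad g=\frac{\eta}{sT},\qquad\kappa=\frac{4nTZ}{S},\qquad\bar z=\frac{9Z}{g}.$$
These choices give
$$\kappa\le g/4,\qquad2\bar z\le\frac{S}{3nT},\qquad2(T+2)\kappa\bar z\le\eta.\tag{7}$$

Take an admissible state with profile $u$, value $F$ and no $s$-shift. Apply Lemma 3, and then apply Theorem 2 to the resulting flow $X$ and prices. We construct a cut that generates a suitable triple, and count the possible cuts at the end.

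*Step 1: pockets.* Start from the chord $ik$. Given a chord $ph$ with $p$ low, $h$ high and $h>p+1$, let $t$ be the third vertex of the triangle inside it. Move to $th$ if $t$ is low, and to $pt$ if $t$ is high. The low vertices visited are $i=p_0<\dots<p_r$, and the last high vertex is $p_r+1$.

Call each interval $[p_{a-1},p_a]$ a *pocket*. It belongs to a triangle $p_{a-1},p_a,h$ with $h$ high. The *pocket flow* $Y$ consists of $X^{p_{a-1}p_a}$, together with the part of the own flow of this triangle that belongs to orders satisfying
$$\min(c_j(p_{a-1}),c_j(p_a))<c_j(h)+g/2.\tag{8}$$
By the price gap, these orders have no flow at $h$, so $Y$ uses only the pocket. With the restriction of $u$, it is a state of the subproblem defined by the pocket and the demand vector of $Y$. Its value is at most $F+T\eta$, so it is admissible. Call the pocket *blocked* if this state is $S$-blocked.

*Step 2: chains in unblocked pockets.* An unblocked pocket has an $S$-shift $Y^+$ and a $(-S)$-shift $Y^-$. The average $\bar Y=(Y+Y^++Y^-)/3$ has the same demands and loads as $Y$, and costs at most $\eta$ more.

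The difference $Y^+-Y$ decomposes conformally into cycles and at most $nT$ simple paths from one end of the pocket to the other. One path carries at least $S/(nT)$ units. Each of its edges carries that much in $Y^+$ or in $Y$, and both flows cost at most $4Z$. So the path is a $\kappa$-chain, and its edges carry at least $S/(3nT)$ units in $\bar Y$.

If the path goes from $t$ to $t'$ through order $o$, then $o$ has flow at $t'$ in $Y$. Hence $\pi_{t'}\le a_o(t')\le a_o(t)\le\pi_t+\kappa$. Since $\kappa<g$, all periods of the chain are low.

*Step 3: the cut.* If at least two pockets are blocked, let the *main pocket* $[m,m']$ be the shorter of the first two. Its length is at most $(k-i)/2$. Let $h$ be the high vertex of its triangle, and put $X'=X^{mh}$. If fewer than two pockets are blocked, there is no main pocket, and we put $m=p_r$, $h=m+1$ and $X'=0$.

At most one blocked pocket lies in $[i,m]$. Let $Y^0$ be its flow, or $0$ if there is none. Deleting its inside from $[i,m]$ leaves one or two intervals, which we call *stretches*. By Step 2, each stretch has a $\kappa$-chain of low periods.

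Let $W$ be obtained from $X-X'-Y^0$ by replacing $Y$ with $\bar Y$ in each unblocked pocket of $[i,m]$. By Theorem 2, $W$ is nonnegative and uses only the stretches and $[h,k]$. Its cost is at most $4Z$. Put
$$J=\{j:\min_Ac_j<\min_{[h,k]}c_j+g/2\ \text{ for some stretch }A\}.$$

No order of $J$ has flow in $[h,k]$. Indeed, suppose that $j$ has flow at $t\in[h,k]$. Either $t$ is a high vertex visited in Step 1, or it lies inside the chord joining two consecutive such vertices. By Theorem 2(iii), some high period $h'\in[h,k]$ satisfies $a_j(h')\le a_j(p)$ for all $p<h$. Thus $c_j(p)\ge c_j(h')+g$ for every low $p<h$. Lemma 4 gives $\min_Ac_j\ge c_j(h')+g-\kappa$ for each stretch $A$, so $j\notin J$.

Let $\mathbf d'$ be the demand vector of $Y^0$ plus that of the orders of $J$ in $W$. Call a unit of $W$ *foreign* if it is produced in a stretch for an order not in $J$. It costs at least $g/2$, so there are at most $8Z/g$ foreign units. Each stretch $A$ defines a reserve $(A,z)$, where $z\le\bar z$ is its number of foreign units, rounded up to a multiple of $\gamma$.

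If there is no main pocket, put $\ell=0$. Otherwise, apply the induction hypothesis to the subproblem of the main pocket, with parameter $S$ and the restrictions of the profiles of $\mathcal U$. By Lemma 5, we obtain an $(S,\gamma)$-net with the inductive error $E'$. Let $(w',\hat x',\hat y')$ be its triple for the state of the main pocket. Write $X'=Y+X^{m'h}+X''$, where $Y$ is the flow of that pocket. The orders of $X''$ violate (8), so the load of $X''$ at $m$ is at most $6Z/g$. Round this load up to a multiple of $\gamma$, and add $\hat x'$ to obtain $\ell$. Then $\ell$ exceeds the load of $X'$ at $m$ by at most $2\gamma$. The cut comes with $m'$ and $w'$.

*Step 4: the pair $(u,x+Ts)$ meets the cut.* Start from the flow made of $Y^0$, the orders of $J$ in $W$, and the foreign units. After setting $\ell$ aside at $m$, each low period still has at least $s-2\gamma\ge\gamma$ unused units. The linking orders of the chains belong to $J$, so all chain flows are present.

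Consider a stretch $A$ and a foreign unit of order $j$ at $t\in A$. If $A$ is a single period, delete the unit. Otherwise, $t$ lies weakly between consecutive chain periods $t',t''$, linked by an order $o$. Delete the unit, and move one unit of $o$ from $t'$ to $t$. Since $j\notin J$, Lemma 4 applies. By (5), the cost falls by at least $\min_Ac_j-\kappa$. In both cases, a unit of capacity is freed on the chain.

Do this for all foreign units. Together with $\gamma$ unused units, the chain now has at least $z$ free units. Suppose that a test asks for $z$ units of an order $j\notin J$. By shifting the linking orders, move $z$ free units along the chain to the period where $c_j$ is least. This costs at most $T\kappa$ per unit. By Lemma 4, the unit cost of $j$ there is at most $\min_Ac_j+\kappa$.

Each chain edge loses at most $2\bar z$ units in these operations, which (7) allows. The terms in $\kappa$ total at most $\eta$, again by (7). Hence the pair meets the cut for a budget
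$$\beta\le F_0-\sum_{\text{foreign units}}\min_Ac_j+2\eta,$$
where $F_0$ is the production cost of $u$ on $(i,m]$ plus the cost of the starting flow.

*Step 5: recombination.* The pair $(v,\hat x)$ chosen for this cut has $\hat x\le x+Ts$. By (R), it serves $\mathbf d'$ and all foreign units at total cost at most $F_0+2\eta$, and it leaves $\ell$ units available at $m$.

If there is a main pocket, serve its demand with $w'$. This raises the load at $m'$ by at most $\gamma$, which is possible because $m'$ is low. Keep $X''$ and $X^{m'h}$.

In all cases, keep the rest of $W$, and keep $u$ in the remaining periods. The load at $k$ is at most $y$. Lemma 3 and the averaging each added at most $T\eta$ to the cost. Therefore
$$\Phi(w;\hat x,y)\le F+(2T+2)\eta+E',$$
with $E'=0$ if there is no main pocket. Rounding up to a budget completes the induction on the error.

*Step 6: counting.* Apart from the triple $(w',\hat x',\hat y')$, the cut and the subproblem of the main pocket are determined by:

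- a constant number of periods;
- a constant number of vectors from the families $\mathcal D(p,q)$;
- at most three multiples of $\gamma$ in $[0,\bar z]$, and one budget.

Since $\bar z/\gamma=36TZ/\eta$, there are $N^{O(1)}$ possibilities. Enumerate them all, discarding those whose demand vectors do not lie between $0$ and $\mathbf d$. Each requires at most one recursive call, on an interval of at most half the length. Lemma 5 enlarges the returned net by a factor $(1+4TP)N^{O(1)}=N^{O(1)}$, and we try each of its triples. The recursion has depth at most $\log_2T$, which gives the bounds on size and time. □

### 4.4 Reducing a list of profiles

Let $M$ stand for $N^{O(\log T)}$ in case (a) of Theorem 1, and for $(NR)^{O(1)}$ in case (b). In case (b), assume that $Z\le\max(1,4\,\mathrm{OPT})$.

**Theorem 3.** *Given a subproblem and a list $\mathcal U$, one can compute in time $M|\mathcal U|$ a list $\mathrm{Reduce}(i,k,\mathbf d,\mathcal U)$ of at most $M$ profiles with the following property. For all $u\in\mathcal U$ and all integers $x,y$ with $\Phi(u;x,y)\le2Z$, some profile $w$ in the list satisfies*
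$$\Phi(w;x,y)\le\Phi(u;x,y)+4T^2\eta.$$

*Proof.* For each power of two $s\le2D$, we first compute an $(s',Ts')$-net for a suitable $s'\ge s$.

In case (a), take $s'=4s$ and use Lemma 7.

In case (b), use Lemma 6. Its upper limit $K\le3Z/2$ is below all prohibitive costs. If $4s\le\eta/(4T(R+1))$, take $s'=4s$, so that $\kappa\ge R+1$. Otherwise take $s'=\max(4s,8Z)$, so that $\zeta\le\kappa<K<1$. In both situations no unit cost lies in $(\kappa,K)$, and $s'/s\le(NR)^{O(1)}$.

Put all profiles of the net in the list. Next, take its $\gamma$-grid with $\gamma=\lceil s/2\rceil$. For all grid numbers $\xi_1\le\xi_2$ and each budget $\beta$, add a profile $v\in\mathcal U$ that minimizes the integer $e$ subject to
$$\Phi(v;\xi_1,e-\xi_1)\le\beta,\qquad\Phi(v;\xi_2,e-\xi_2)\le\beta.$$
Do the same with the two coordinates exchanged. The list has the required size.

Given $u,x,y$, take an optimal integral flow. By monotonicity, we may assume that its end loads are $(x,y)$. It defines an admissible state of value $F=\Phi(u;x,y)$. Let $s$ be the least power of two for which this state is $s$-blocked, and take its triple $(w,\hat x,\hat y)$ in the corresponding net. If $\hat x\le x$ and $\hat y\le y$, then $w$ suffices.

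Otherwise, say $x<\hat x$. If $s=1$, then $x$ is a grid number, and we take $\xi_1=\xi_2=x$. If $s>1$, there are grid numbers $\xi_1\le x\le\xi_2$ within distance $\gamma$ of $x$, and the state is not $\gamma$-blocked. In both cases,
$$\Phi(u;\xi_a,x+y-\xi_a)\le F+\eta\qquad(a=1,2).$$
So, for some budget $\beta\le F+2\eta$, the selected profile $v$ has $e\le x+y$. Monotonicity and convexity give $\Phi(v;x,y)\le\Phi(v;x,e-x)\le\beta$. □

### 4.5 Solving the problem

For each period $t$ and each budget $\beta$, let $\mathcal Q_t$ contain the largest integer $X\le C_t$ with $f_t(X)\le\beta$. This rounding of costs rather than quantities is the device used in [8, 13].

**Algorithm 1** (for a given $Z$)

1. Compute the families $\mathcal D(i,k)$ of Theorem 2 for the whole instance.
2. For each $i<T$, let $\mathcal L(i,i+1)$ contain the empty profile.
3. For all $i,k$ with $k-i\ge2$, by increasing length, put
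$$\mathcal U=\{(u',X,u''):\ i<m<k,\ u'\in\mathcal L(i,m),\ X\in\mathcal Q_m,\ u''\in\mathcal L(m,k)\},$$
$$\mathcal L(i,k)=\bigcup_{\mathbf d\in\mathcal D(i,k)}\mathrm{Reduce}(i,k,\mathbf d,\mathcal U).$$
4. For each capacity vector in $\mathcal Q_1\times\mathcal L(1,T)\times\mathcal Q_T$, compute a cheapest integral flow. Return the best plan found.

*Proof of Theorem 1.* The size bound in Theorem 3 does not depend on $|\mathcal U|$. So every list, and the running time, is bounded by a fixed polynomial in $M$ and $N$. The returned plan is always feasible.

Let $\mathrm{OPT}'$ be the optimum for the perturbed costs, so that $\mathrm{OPT}'\le\mathrm{OPT}+\varepsilon/8$. We show that, if $\mathrm{OPT}'\le Z$, the returned plan costs at most $\mathrm{OPT}'+\varepsilon Z/8$.

Take an optimal plan $X$. There are capacities $u^*_t\in\mathcal Q_t$, at least equal to its loads, whose total production cost is larger by at most $T\eta$. The flow $X$ is optimal for its own loads and lost quantities, so duality provides prices as required in Theorem 2.

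For a chord $pq$ of the resulting triangulation, let $F^{pq}$ be the cost of $X^{pq}$ plus $\sum_{p<t<q}f_t(u_t^*)$. Let $x^{pq},y^{pq}$ be the end loads of $X^{pq}$. We claim that, for the demand vector of $X^{pq}$, some $w\in\mathcal L(p,q)$ satisfies
$$\Phi(w;x^{pq},y^{pq})\le F^{pq}+4T^2\eta\,(q-p-1).$$
This is clear if $q=p+1$. For a triangle $p<m<q$, join the profiles obtained for $pm$ and $mq$, with capacity $u_m^*$ between them. Their flows and the own flow of the triangle respect the required capacities, by Theorem 2(i) and (ii). The total cost is at most $F^{pq}+4T^2\eta(q-p-2)\le2Z$. Theorem 3 now proves the claim.

For the chord $1T$, the total error is at most $T\eta+4T^3\eta\le\varepsilon Z/8$, as stated.

Finally, run Algorithm 1 for $Z=1,2,4,\dots$, and stop as soon as the returned plan has perturbed cost at most $Z$. If a value $Z>1$ is reached, the previous run failed, so $\mathrm{OPT}'>7Z/16$ and $\mathrm{OPT}>Z/4$. By induction, the assumption $Z\le\max(1,4\,\mathrm{OPT})$ thus holds in every run. Since $\mathrm{OPT}\le\sum_jl_jd_j$, the number of runs is polynomial.

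At termination $\mathrm{OPT}'\le Z$, so the original cost of the plan is at most $\mathrm{OPT}+\varepsilon Z/4$. If $Z>1$, this is at most $(1+\varepsilon)\mathrm{OPT}$. If $Z=1$, the plan is optimal because the original costs are integers. □

## 5 Conclusion

A fixed sequence of service is not needed to approximate capacitated lot-sizing. It suffices that the cost curves of the orders be two-crossing. This covers customer specific time windows with early production, backlog and lost sales, together with priorities that respect the inclusion of windows. The algorithm keeps lists of capacity profiles, and shortens them by recombining their parts at gaps in the dual prices.

The scheme is fully polynomial when the non-prohibitive unit costs are polynomially bounded integers. For unit costs of unrestricted size, we have only proved quasi-polynomial time, and the existence of an FPTAS remains open. By the proof of Theorem 3, it would suffice to compute the nets of Lemma 7 with polynomial size and in polynomial time. Nonlinear costs on the total inventory, which the classical schemes allow, are also outside the present model.
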